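# The Regret Exponent of a Convex Loss under Sparsity and Norm Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online prediction with sparse linear predictors from an $L_b$ ball, when the learner observes only the features it uses. Wang, Lu and Lin (2019) solved this problem efficiently for the linear loss. We ask which other losses can be learned, and how the answer depends on the ball. Suppose that a fixed fraction of the $d$ features may be used, and consider regret bounds $\mathrm{poly}(d)\,T^{\beta}$ over subexponential horizons. For $b\ge2$ we determine the best exponent $\beta$ exactly, for every convex classification loss of polynomial growth. Polynomials have exponent $1/2$. For $b>2$, every other loss has exponent $1$. For $b=2$, the exponent is an explicit function of the growth of the loss in the complex plane, and it takes every value in $[2/3,1]$. For $1<b<2$ and a fraction below one half, we determine $1-\beta$ up to a constant factor. Finally, only affine losses can be learned efficiently, unless $\mathsf{NP}=\mathsf{RP}$.

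**Keywords:** Online learning, semi-bandit, sparsity, entire functions

## 1. Introduction

Suppose that a classifier has access to $d$ sensors but can afford to read only $k$ of them in each round. It commits to a weight vector $\mathbf w$ with at most $k$ nonzero entries, reads the corresponding features, and pays a loss $\ell$ of its margin. It learns nothing about the other sensors in that round. Its goal is to do almost as well as the best fixed sparse weight vector.

For the square loss, such problems are computationally hard (Foster et al., 2016). Wang et al. (2019) therefore turned to the linear loss. For features in $[-1,1]$ and weights in any $L_b$ ball, they gave an efficient algorithm with regret about $\mathrm{poly}(d)\sqrt T$. Classifiers, however, are usually trained with the hinge loss, the logistic loss, or a smoothed variant. Could any of these have been used instead, even with unlimited computation? And does the choice of $b$, which affects only polynomial factors for the linear loss, then matter?

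**Our results.** We answer both questions for $b>1$ and $k=\lceil\alpha d\rceil$, where $\alpha\in(0,1)$ is fixed. Let $B$ be the radius of the ball. Let $\beta^*$ be the best exponent in a regret bound $\mathrm{poly}(d)\,T^\beta$ over subexponential horizons, as defined in Section 2. Polynomial losses have $\beta^*=1/2$. Every other loss has $\beta^*\ge 2/3$, and has $\beta^*=1$ if $b>2$.

For $b\le2$, the relevant quantity is the supremum $s_b(\ell)$ of those $s>0$ for which $\ell$ extends to an entire function satisfying

$$|\ell(u+\mathrm iy)|\le \mathrm{poly}(u)\,e^{(|y|/s)^a},\qquad a=\frac b{b-1}.$$

We set $s_b(\ell)=0$ if there is no such $s$, and define

$$\theta=\frac{\alpha}{4(1-\alpha)}\left(\frac{s_b(\ell)}{B}\right)^b\in[0,\infty].\tag{1}$$

Our main result is that on the Euclidean ball, every non-polynomial loss has

$$\beta^*=\max\left\{\frac23,\ \frac1{1+\theta}\right\}.$$

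For $1<b<2$ the same expression is an upper bound. When $\alpha<1/2$, it also gives $1-\beta^*$ up to a factor depending only on $\alpha$. We do not determine the exact value in this range in general.

The table gives $\beta^*$ for some losses, with $B=1$ and any $\alpha\in(0,1)$. Here $\mathsf N$ is a standard Gaussian. The second derivative of the smoothed hinge is a Gaussian density, so that $s_2=\sqrt2$ and $s_b=\infty$ for $b<2$.

| Loss | $1<b<2$ | $b=2$ | $b>2$ |
|---|---|---|---|
| linear, square | $1/2$ | $1/2$ | $1/2$ |
| smoothed hinge $\mathbb E(1-z+\mathsf N)_+$ | $2/3$ | $\max\{\frac23,\frac{2-2\alpha}{2-\alpha}\}$ | $1$ |
| hinge, squared hinge, logistic | $1$ | $1$ | $1$ |

Thus the logistic loss admits no bound $\mathrm{poly}(d)T^{1-\delta}$, even if 99% of the features may be read. These lower bounds use no complexity assumption. We also show that efficient learning requires an affine loss unless $\mathsf{NP}=\mathsf{RP}$, which is a converse to the theorem of Wang et al. (2019). All lower bounds are for their protocol, in which the learner plays a feasible vector.

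**Related works.** Zolghadr et al. (2013) studied costly features. Their regret bound is exponential in the number of features for Lipschitz losses and polynomial for the square loss. Our Lemma 1 is a direct extension of their method. Foster et al. (2016) and Cao et al. (2026) gave further bounds for the square loss.

In the batch setting with limited attributes, Bullins et al. (2016) proved precision limits for several losses, including the hinge. *Learning with Erasures* (2027) shows that erased features can make margin halfspaces exponentially hard to learn. Our learner, in contrast, chooses its features and can evaluate any single competitor exactly, so a lower bound must hide which competitor is good. Cesa-Bianchi et al. (2010) used analytic losses to learn from repeated noisy copies of an example.

Our estimator combines Fourier deconvolution (Fan, 1991; Butucea and Comte, 2009) with the product estimator of lossy population recovery (Dvir et al., 2012). Oscillating perturbations are standard in deconvolution lower bounds, and Polyanskiy et al. (2017) obtained sharp exponents for population recovery by complex analysis. Deducing analyticity from a Gaussian-windowed Fourier transform is the idea behind the FBI transform (see Sjöstrand, 1982). The rate $T^{2/3}$ for costly exploration is familiar from partial monitoring (Cesa-Bianchi and Lugosi, 2006).

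## 2. Preliminaries

Fix $b\in(1,\infty]$ with conjugate exponent $a$, a radius $B>0$, and $\alpha\in(0,1)$. Let $k=\lceil\alpha d\rceil$ and

$$\mathcal K=\{\mathbf w\in\mathbb R^d:\|\mathbf w\|_0\le k,\ \|\mathbf w\|_b\le B\}.$$

We write $\mathrm{poly}(u,r,\dots)$ for a bound $C(1+|u|+|r|+\cdots)^C$, where $C$ depends only on quantities that have been fixed.

The loss $\ell:\mathbb R\to\mathbb R$ is convex, satisfies $|\ell(z)|\le\mathrm{poly}(z)$, and is strictly decreasing near $0$. Its right derivative is $\ell'$. Fix $\tau\in(0,1]$ and $c_0>0$ such that $\ell'\le-c_0$ on $(-\infty,\tau B]$. Let $G=\mathrm{poly}(d)\ge1$ bound $|\ell|$ and $|\ell'|$ on $[-2Bd,2Bd]$.

An oblivious adversary chooses $\mathbf x_1,\dots,\mathbf x_T\in[-1,1]^d$, with the labels absorbed into the signs. In round $t$ the learner plays $\mathbf w_t\in\mathcal K$, pays $\ell(\langle\mathbf w_t,\mathbf x_t\rangle)$, and sees $\mathbf x_t$ on $S_t=\operatorname{supp}\mathbf w_t$. Let $R(d,T)$ be the minimax value of

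$$\mathbb E\sum_{t=1}^T\ell(\langle\mathbf w_t,\mathbf x_t\rangle)-\min_{\mathbf w\in\mathcal K}\sum_{t=1}^T\ell(\langle\mathbf w,\mathbf x_t\rangle).$$

The *regret exponent* $\beta^*$ is the infimum of those $\beta$ for which, for some constant $C_0$,

$$R(d,T)\le\mathrm{poly}(d)\,T^\beta\qquad\text{for all } d \text{ and all }T\le e^{d/C_0}.\tag{2}$$

The restriction on $T$ excludes horizons long enough to enumerate the supports. It does not affect whether some exponent below $1$ is attainable, as we note after Theorem 4.

Let $\mathcal W$ consist of the points of $\mathcal K$ whose coordinates are multiples of $1/(dGT)$. Rounding the comparator toward zero into $\mathcal W$ costs at most $1$, and $\ln|\mathcal W|\le\mathrm{poly}(d)\ln(2T)$. Given estimates $\hat\ell_t\ge-1/\eta$ on $\mathcal W$, the exponential weights $p_t\propto\exp(-\eta\sum_{t'<t}\hat\ell_{t'})$ satisfy the standard inequality

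$$\sum_t\langle p_t,\hat\ell_t\rangle-\min_{\mathbf w\in\mathcal W}\sum_t\hat\ell_t(\mathbf w)\le\frac{\ln|\mathcal W|}\eta+\eta\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle.\tag{3}$$

## 3. Exponential Weights with Deconvolved Losses

Polynomial losses need no separate exploration. They are covered by the following lemma, proved in Subsection 3.1.

**Lemma 1** *Let $\mathcal J$ be a family of subsets of $[d]$, and let $M\ge1$. Suppose that on $\mathcal K\times[-1,1]^d$,*
$$\ell(\langle\mathbf w,\mathbf x\rangle)=\sum_{J\in\mathcal J,\ J\subseteq\operatorname{supp}\mathbf w}f_J(\mathbf w,\mathbf x_J),\qquad |f_J|\le M.$$
*Then $R(d,T)\le\mathrm{poly}(d)\,|\mathcal J|M\sqrt T\ln(2T)$.*

For other losses, assume $1<b\le2$, and fix $0<s<s_b(\ell)$ and $0<q<\alpha$. We write the loss as a superposition of waves and estimate each wave from a random set of features. The next two lemmas are proved in Subsections 3.2 and 3.3.

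**Lemma 2** *For each $d$ there is a function $\hat F$ with $|\hat F(\xi)|\le\mathrm{poly}(d)e^{-(s|\xi|/2)^b}$ such that*
$$\left|\ell(z)-\int\hat F(\xi)e^{\mathrm i\xi z}d\xi\right|\le2Ge^{-d}\qquad\text{for }|z|\le Bd.$$

**Lemma 3** *Let $Q$ contain each feature independently with probability $q$. For $\mathbf w\in\mathcal K$ and $\mathbf x\in[-1,1]^d$, put*
$$\Psi_\xi=\prod_{i\in Q}\left(1+\frac{e^{\mathrm i\xi w_ix_i}-1}q\right),\qquad v=\frac{4(1-q)}q\left(\frac B2\right)^b.$$
*Then $\mathbb E\Psi_\xi=e^{\mathrm i\xi\langle\mathbf w,\mathbf x\rangle}$ and $\mathbb E|\Psi_\xi|^2\le e^{v|\xi|^b}$.*

Let $\theta_0=(s/2)^b/v$ and $\beta=\max\{2/3,1/(1+\theta_0)\}$. Algorithm 1 uses the parameters

$$\gamma=T^{\beta-1},\qquad\eta=T^{-\beta},\qquad(s\Omega/2)^b=(1-\beta)\ln T,$$

and the estimator $\Phi(\mathbf w)=\operatorname{Re}\int_{-\Omega}^{\Omega}\hat F(\xi)\Psi_\xi\,d\xi$.

> **Algorithm 1** Exponential weights with deconvolved losses
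>
> **for** $t=1$ **to** $T$ **do**
> 1. With probability $1-\gamma$, play $\mathbf w_t\sim p_t$, set $\hat\ell_t=0$, and end the round.
> 2. Otherwise draw $Q$. If $|Q|>k$, play $\mathbf 0$, set $\hat\ell_t=0$, and end the round.
> 3. Play any vector in $\mathcal K$ with support $Q$, and observe $\mathbf x_t$ on $Q$.
> 4. For each $\mathbf w\in\mathcal W$, let $\hat\ell_t(\mathbf w)$ be $\Phi(\mathbf w)/\gamma$ clipped to $[-1/\eta,1/\eta]$.

We prove the resulting guarantee in Subsection 3.4.

**Theorem 4** *If $\ell$ is a polynomial, then $\beta^*\le1/2$. For any loss and $1<b\le2$, we have $\beta^*\le\max\{2/3,1/(1+\theta)\}$, with $\theta$ as in (1).*

**Remark:** If (2) holds with $\beta<1$, then a bound $\mathrm{poly}(d)T^{\beta'}$ with some $\beta'<1$ holds for all $T$. For $T\le64^d$, restart the learner every $\lfloor e^{d/C_0}\rfloor$ rounds. For larger $T$, apply Lemma 1 with $f_J=\ell\cdot\mathbb 1_{J=\operatorname{supp}\mathbf w}$ and $|\mathcal J|\le2^d\le T^{1/6}$.

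### 3.1. Proof of Lemma 1

Play $\mathbf w_t\sim p_t$, let $q_J$ be the conditional probability that $J\subseteq S_t$, and set

$$\hat\ell_t(\mathbf w)=\sum_{J\in\mathcal J,\ J\subseteq\operatorname{supp}\mathbf w}\left((f_J+M)\frac{\mathbb 1_{J\subseteq S_t}}{q_J}-M\right).$$

This estimate is unbiased and at least $-|\mathcal J|M$. The term for $J$ has second moment at most $5M^2/q_J$, and it occurs for a set of $\mathbf w$ of $p_t$-mass $q_J$. By Cauchy–Schwarz, $\mathbb E\langle p_t,\hat\ell_t^{\,2}\rangle\le5|\mathcal J|^2M^2$. Now apply (3) with $1/\eta=|\mathcal J|M\sqrt T$. ∎

### 3.2. Proof of Lemma 2

Choose $s'\in(s,s_b(\ell))$ and $\sigma>0$ with $(s')^{-a}+1/(2\sigma^2)\le s^{-a}$. Let $\Pi$ be the convolution of the density of $\sigma\mathsf N$ with the indicator of $\{|u|\le Bd+\sigma\sqrt{2d}\}$. Then $0\le1-\Pi\le2e^{-d}$ on $[-Bd,Bd]$. Moreover, $\Pi$ is entire and $|\Pi(u+\mathrm iy)|\le e^{y^2/2\sigma^2}\Pi(u)$.

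Put $F=\ell\,\Pi$. Since $a\ge2$, we have $y^2\le1+|y|^a$, and so

$$\int|F(u+\mathrm iy)|\,du\le\mathrm{poly}(d)\,e^{(|y|/s)^a}.$$

Let $\hat F(\xi)=\frac1{2\pi}\int F(u)e^{-\mathrm i\xi u}du$. Shifting the line of integration gives $|\hat F(\xi)|\le\mathrm{poly}(d)e^{(y/s)^a-y|\xi|}$ for every $y\ge0$. Take $y=s(s|\xi|/2)^{b-1}$ to obtain the stated decay. Fourier inversion gives the approximation. ∎

### 3.3. Proof of Lemma 3

View $\Psi_\xi$ as a product of $d$ independent factors, equal to $1$ for $i\notin Q$. With $t_i=\xi w_ix_i$, the $i$th factor has mean $e^{\mathrm it_i}$ and second absolute moment $1+\frac{1-q}q(2-2\cos t_i)$. The lemma follows from $2-2\cos t\le4\min\{1,(t/2)^2\}\le4|t/2|^b$ and $\sum_i|t_i|^b\le(B|\xi|)^b$. ∎

### 3.4. Proof of Theorem 4

For a polynomial, group the monomials of $\ell(\langle\mathbf w,\mathbf x\rangle)$ by the set of features they contain. Lemma 1 then applies with $|\mathcal J|,M\le\mathrm{poly}(d)$.

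The second claim is trivial if $\theta=0$. Otherwise, run Algorithm 1 with $T\le e^{(\alpha-q)^2d}$. Then $\Omega,\ln(2T)\le\mathrm{poly}(d)$, and Hoeffding's inequality gives $\Pr[|Q|>k]\le T^{-2}$. By Minkowski's inequality and Lemmas 2 and 3,

$$\mathbb E\Phi^2\le\mathrm{poly}(d)\max\{1,e^{(1-2\theta_0)v\Omega^b}\}=\mathrm{poly}(d)\,T^{3\beta-2}.$$

Hence the loss estimate has second moment at most $\mathrm{poly}(d)T^{2\beta-1}$, both before and after clipping.

Its bias has four sources:

- The approximation in Lemma 2 contributes at most $2G/T$.
- The frequencies above $\Omega$ contribute at most $\mathrm{poly}(d)e^{-(s\Omega/2)^b}$.
- The event $|Q|>k$ contributes at most $(\mathbb E\Phi^2)^{1/2}/T$.
- Clipping contributes at most $\eta$ times the second moment.

Each is at most $\mathrm{poly}(d)T^{\beta-1}$. Exploration costs at most $2G\gamma T$. By (3), the regret is therefore at most

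$$\mathrm{poly}(d)\left(\gamma T+T^\beta+1/\eta+\eta T^{2\beta}\right)=\mathrm{poly}(d)\,T^\beta.$$

Finally, $\theta_0\to\theta$ as $s\uparrow s_b(\ell)$ and $q\uparrow\alpha$. ∎

## 4. Hiding a Frequency

We now show that small regret forces the loss to be smooth. We first construct a distribution under which many sparse predictors are exactly tied. We then favor one of them by making the density oscillate as a function of its margin. This is hard to detect from other supports, so a learner can have small regret only if the loss is almost orthogonal to the oscillation.

A *layout* divides the features into a set $I$ of *anchors*, a *pool* of $N$ blocks of size $m$, and possibly some leftover features that are always zero. It specifies an integer $1\le r\le N$ with $|I|+rm=k$, and weights $\omega,\lambda\in[d^{-2},B]$. For a set $A$ of $r$ blocks, $\mathbf w^A$ equals $\omega$ on $I$, equals $\lambda$ on the blocks of $A$, and vanishes elsewhere. We require $\mathbf w^A\in\mathcal K$, and call the supports of these vectors *regular*. A layout is *plain* if the pool is all of $[d]$ and $m=1$. In that case we call every support regular.

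A *probe* is a distribution on $[-1,1]^d$ with constant anchors and i.i.d. blocks, each having exchangeable coordinates, such that

$$\langle\mathbf w^A,\mathbf x\rangle=z+h\sum_{j\in A}Z_j.$$

Here $h>0$, and the $Z_j\in[-1,1]$ are i.i.d. symmetric variables, with $Z_j$ determined by block $j$. For a frequency $\xi$ and a set $S$ of features, define

$$V(z,\xi)=\mathbb E\Big[\ell\Big(z+h\sum_{j\le r}Z_j\Big)e^{\mathrm i\xi h\sum_{j\le r}Z_j}\Big],$$

$$\chi_j(S)=\mathbb E\left|\mathbb E[e^{\mathrm i\xi hZ_j}\mid\mathbf x_S]\right|^2,\qquad\chi(S)=\Big(\frac1N\sum_j\chi_j(S)\Big)^r.$$

Thus $V$ measures the effect of the oscillation on the loss, and $\chi(S)$ measures its visibility from $S$. The polynomials in the next two lemmas do not depend on the layout, the probe or the frequency.

**Lemma 5** *Suppose that the layout is plain, or that $\ell$ is entire and not affine. There is $\rho\ge1/\mathrm{poly}(d)$ with the following property. Every probe is a component, of weight at least $\rho$, of a mixture whose risk $L(\mathbf w)=\mathbb E\ell(\langle\mathbf w,\mathbf x\rangle)$ is minimized over $\mathcal K$ by every $\mathbf w^A$. Moreover, every $\mathbf w\in\mathcal K$ with irregular support has excess risk at least $\rho$.*

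**Lemma 6** *In the setting of Lemma 5, suppose that (2) holds with $1/2\le\beta<1$. Suppose that $\chi(S)\le\epsilon$ whenever $|S|\le k$, and that $\chi(S)\le\epsilon'$ for regular $S$. Then for every $\kappa\in(0,1]$,*
$$\kappa|V(z,\xi)|\le\mathrm{poly}(d)\max\left\{(\kappa^2\epsilon)^{1/\beta},\ \kappa^2\epsilon',\ e^{-d/C_0}\right\}^{1-\beta}.$$

To turn such bounds into smoothness, put $\Gamma_\sigma(z,\xi)=\mathbb E[\ell(z+\sigma\mathsf N)e^{\mathrm i\xi\sigma\mathsf N}]$. Since $\ell''$ is a nonnegative measure of polynomial growth, two integrations by parts give $|\Gamma_\sigma(z,\xi)|\le\mathrm{poly}(z,\sigma,1/\sigma)/\xi^2$. Fourier inversion then gives

$$\ell(z+t)\,e^{-t^2/2\sigma^2}=\frac\sigma{\sqrt{2\pi}}\int\Gamma_\sigma(z,\xi)e^{-\mathrm i\xi t}d\xi.\tag{4}$$

**Lemma 7** *For $\sigma^2=8rh^2$ and any real $n\in[1,r]$,*
$$|\Gamma_\sigma(z,\xi)|\le12r\max_{|z'-z|\le6h\sqrt{nr}}|V(z',\xi)|+\mathrm{poly}(z,r,h)\,e^{-n}.$$

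Let $h_r=Br^{-1/b}/16$. We write $V_r$ for $V$ when $h=h_r$ and the $Z_j$ are uniform on $[-1,1]$.

**Lemma 8** *Fix $\mu\in(0,1]$ and $r_1\ge1$, and let $u\in\mathbb R$. Suppose that $|V_r(z,\xi)|\le\mathrm{poly}(u,r)e^{-\mu r}$ whenever $r\ge r_1$, $|z-u|\le7rh_r$ and $|\xi|\ge1/h_r$. Then $\ell$ is entire, and*
$$|\ell(u+\mathrm iy)|\le\mathrm{poly}(u)\,e^{(|y|/s)^a}\qquad\text{with }s=\mu^{1/b}B/320.$$

We prove these lemmas in Subsections 4.1–4.4 and combine them in Subsection 4.5.

**Theorem 9** *Every loss has $\beta^*\ge1/2$. If $\ell$ is not a polynomial, then the following hold.*

1. *If $\ell$ is not entire, or if $b>2$, then $\beta^*=1$.*
2. *In all cases, $\beta^*\ge2/3$.*
3. *If $b=2$, then $\beta^*\ge1/(1+\theta)$.*
4. *If $1<b<2$ and $\alpha<1/2$, then $\beta^*\ge1-C_\alpha\theta$, where $C_\alpha$ depends only on $\alpha$.*

### 4.1. Proof of Lemma 5

We mix the probe with two kinds of examples. A *pin* on feature $i$ equals $\tau\mathbf e_i$ with probability $\pi$ and $-\tau\mathbf e_i$ otherwise. Its risk is $g_\pi(w_i)$, where

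$$g_\pi(t)=\pi\ell(\tau t)+(1-\pi)\ell(-\tau t).$$

At any $|t|\le B$, the subgradient $\tau\pi\ell'(\tau t)-\tau(1-\pi)\ell'(-\tau t)$ takes every value in $[-\tau c_0,\tau c_0]$ as $\pi$ varies.

A *link* between $i$ and $i'$ equals $\pm\tau(\mathbf e_i-\mathbf e_{i'})$ with a uniform sign. Its risk is $\ell(0)+D_0(w_i-w_{i'})$, where $D_0=g_{1/2}-\ell(0)\ge0$.

Give weight $1$ to a pin on each anchor. Give weight $\rho_1\le1/2$ to a pin on each pool feature and to each link within a block. Give weight $\rho_2\le\rho_1\min\{1,\tau c_0/G\}$ to the probe. The total weight is $O(d^2)$, so we may normalize at the end.

Consider the subgradient $\mathbb E[\ell'(\langle\mathbf w^A,\mathbf x\rangle)\mathbf x]$ on the support of $\mathbf w^A$. The links contribute zero. The probe contributes at most $\rho_2G$ in absolute value to each coordinate. By symmetry, its contribution has one value on the anchors and one on the blocks of $A$, and neither depends on $A$. Choose one bias $\pi$ for the anchors and one for the pool to cancel these values. Then each $\mathbf w^A$ minimizes the risk among all vectors vanishing outside its support, and all $\mathbf w^A$ have equal risk. This proves the plain case.

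Now let $\ell$ be entire and not affine. Then $\ell''$ has finitely many zeros in $[-2B,2B]$, each of finite order. Hence there are $c,C>0$ such that on this interval

$$\ell(u')-\ell(u)-\ell'(u)(u'-u)\ge c|u'-u|^C.\tag{5}$$

Let $D_i\ge0$ be the risk of the pin on $i$ minus its tangent at the target weight, which is $\omega$ or $\lambda$. By (5), there is $\Delta\ge1/\mathrm{poly}(d)$ such that $D_i(t)\ge\Delta$ when $t$ is at least $d^{-2}/2$ from the target, and $D_0(t)\ge\Delta$ when $|t|\ge d^{-2}/2$. Each weighted tangent has slope at most $\rho_2G$ in absolute value. So, up to an additive constant and an error of at most $(2Bd+1)\rho_2G$, the risk is

$$\sum_{i\in I}D_i(w_i)+\rho_1\sum_{i\in\text{pool}}D_i(w_i)+\rho_1\sum_{\text{links}}D_0(w_i-w_{i'}).\tag{6}$$

At $\mathbf w^A$, only the $(N-r)m$ zero pool coordinates contribute to (6). Choose $\rho_1\ge1/\mathrm{poly}(d)$ small enough that their total is at most $\Delta/2$, whatever the biases. Let $\mathbf w\in\mathcal K$ have irregular support. There are three cases.

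- If $\mathbf w$ misses an anchor, then (6) is at least $\Delta$.
- If it uses all anchors and fewer than $rm$ pool features, an additional zero coordinate contributes at least $\rho_1\Delta$.
- Otherwise it uses exactly $rm$ pool features, and some block contains $i,i'$ with $w_i\ne0=w_{i'}$. Either $|w_i-\lambda|\ge\lambda/2$ or $|w_i|\ge\lambda/2$, so a pin or a link contributes an additional $\rho_1\Delta$.

In each case, (6) exceeds its value at $\mathbf w^A$ by at least $\rho_1\Delta$. Choose $\rho_2\ge1/\mathrm{poly}(d)$ so that the error term is at most $\rho_1\Delta/4$, and normalize. ∎

### 4.2. Proof of Lemma 6

Call the mixture of Lemma 5 the *null*. Choose a phase $\vartheta$ with $e^{\mathrm i\vartheta}V=-|V|$. For each $A$, form an *alternative* by multiplying the probe component by the density $1+f$, where

$$f=\frac\kappa4\Big(\cos\Big(\vartheta+\xi h\sum_{j\in A}Z_j\Big)-m_0\Big)$$

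and $m_0$ is the mean of the cosine. Note that $|f|\le1/2$. Let $L_A$ be the risk under this alternative.

Put $\chi_A(S)=\prod_{j\in A}\chi_j(S)$ and $f_S=\mathbb E[f\mid\mathbf x_S]$, with expectations under the probe. By independence of the blocks,

$$\mathbb Ef_S^2\le\kappa^2\chi_A(S)/16,\qquad m_0^2\le\chi_A(S).$$

We draw two consequences. First, the KL divergence from the null to the alternative, for one observation on $S$, is at most $\kappa^2\chi_A(S)/16$. This follows from convexity of the divergence and from $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. Second, any $\mathbf w\in\mathcal K$ with support $S$ has $L(\mathbf w)\ge L(\mathbf w^A)$, so Cauchy–Schwarz gives

$$L_A(\mathbf w)-L_A(\mathbf w^A)\ge\frac{\rho\kappa|V|}4-\frac{G\kappa}2\sqrt{\chi_A(S)}.\tag{7}$$

Let $\Xi$ be the maximum in the lemma, and let $T=\lfloor1/(P\Xi)\rfloor$ for a large $P=\mathrm{poly}(d)$. If $T=0$, the claim follows from $|V|\le G$. Otherwise (2) provides a learner with regret at most $\bar R=\mathrm{poly}(d)T^\beta$. On i.i.d. data, $\bar R$ also bounds the expected sum of its excess risks. Under the null, it therefore plays at most $\bar R/\rho$ irregular supports in expectation.

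Draw $A$ uniformly. Maclaurin's inequality gives $\mathbb E_A\chi_A(S)\le\chi(S)$ for each fixed $S$. Under the null, the learner's play is independent of $A$, so

$$\kappa^2\,\mathbb E\sum_t\chi_A(S_t)\le\kappa^2(\epsilon\bar R/\rho+\epsilon'T)\le1,$$

provided $P$ is large enough. By the chain rule and Pinsker's inequality, the two joint laws of $A$ and the transcript are within total variation distance $1/4$.

Call round $t$ *lucky* if $\kappa^2\chi_A(S_t)>4/T$. The expected number of lucky rounds is at most $T/4$ under the null, and hence at most $T/2$ under the random alternative. Excess risk is always nonnegative, so applying (7) to the other rounds yields

$$\bar R\ge\frac T2\left(\frac{\rho\kappa|V|}4-\frac G{\sqrt T}\right).$$

Since $\beta\ge1/2$, we get $\kappa|V|\le\mathrm{poly}(d)T^{\beta-1}\le\mathrm{poly}(d)\,\Xi^{1-\beta}$. ∎

### 4.3. Proof of Lemma 7

We approximate a Gaussian by a combination of translates of the law of $\sum_jZ_j$. Let $\varphi(\zeta)=\mathbb Ee^{\mathrm i\zeta Z_1}$. By symmetry, $|\varphi(\zeta)|\ge2-\cosh|\zeta|\ge e^{-|\zeta|^2}$ for complex $|\zeta|\le1$. Put $c=\frac14\sqrt{n/r}$ and

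$$\psi(t)=\frac1{2\pi}\int_{-3c}^{3c}e^{-4r\zeta^2}\varphi(\zeta)^{-r}e^{-\mathrm i\zeta t}d\zeta.$$

At $\zeta=x+\mathrm iy$ in the unit disc, the integrand has modulus at most $\exp(-3rx^2+5ry^2+yt)$. In particular, $|\psi|\le1$. For $|t|\ge6\sqrt{nr}$, move the contour to the other three sides of the rectangle reaching $y=-c\operatorname{sign}t$. The integrand is at most $e^{-n}$ on these sides, so $|\psi(t)|\le e^{-n}$.

Let $\psi_0$ be $\psi$ restricted to $|t|\le6\sqrt{nr}$, and let $\tilde g(t)=\mathbb E\psi_0(t-\sum_{j\le r}Z_j)$. Let $g$ be the density of $\sqrt{8r}\,\mathsf N$. With $\psi$ in place of $\psi_0$, this expectation is the inversion integral for $g$ truncated to $[-3c,3c]$, which is within $e^{-n}$ of $g$. Hence $|\tilde g-g|\le2e^{-n}$. Also, $\tilde g$ vanishes outside $[-7r,7r]$, where $g$ has mass at most $2e^{-3r}$.

Replacing $g$ by $\tilde g$ in $\Gamma_\sigma(z,\xi)=\int\ell(z+ht)e^{\mathrm i\xi ht}g(t)\,dt$ thus changes the value by at most $\mathrm{poly}(z,r,h)e^{-n}$. The new integral equals $\int\psi_0(t)e^{\mathrm i\xi ht}V(z+ht,\xi)\,dt$, and $\int|\psi_0|\le12r$. ∎

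### 4.4. Proof of Lemma 8

With $\sigma^2=8rh_r^2$, define the entire function

$$f_r(\zeta)=\int\ell(t)\,e^{-(t-\zeta)^2/2\sigma^2}\,\frac{\sin((t-\zeta)/h_r)}{\pi(t-\zeta)}\,dt.$$

On the disc $|\zeta-u|\le rh_r$, we have $|f_r|\le\mathrm{poly}(u,r)e^{2r}$.

For real $z$, the value $f_r(z)$ is the right side of (4) at $t=0$, restricted to $|\xi|\le1/h_r$. For $|z-u|\le rh_r$ and the remaining $\xi$, Lemma 7 with $n=r$ and the bound preceding (4) give $|\Gamma_\sigma(z,\xi)|\le\mathrm{poly}(u,r)\min\{e^{-\mu r},\xi^{-2}\}$. Integrating, we get

$$|f_r(z)-\ell(z)|\le\mathrm{poly}(u,r)\,e^{-\mu r/2}\qquad\text{for }|z-u|\le rh_r.$$

We now use the two-constants theorem for half-discs. If a holomorphic function is bounded by $M_2$ on the closed unit disc and by $M_1\le M_2$ on the real diameter, then it is bounded at $\zeta$ by $M_1(M_2/M_1)^{2|\zeta|}$. Indeed, the arc has harmonic measure at most $\frac4\pi\arctan|\zeta|$. Since $rh_r$ increases with $r$, for $|\zeta-u|\le\mu rh_r/20$ this gives

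$$|f_r(\zeta)|\le\mathrm{poly}(u,r)e^{\mu r/4},\qquad|f_{r+1}(\zeta)-f_r(\zeta)|\le\mathrm{poly}(u,r)e^{-\mu r/4}.$$

Given $y>0$, both bounds hold on $|\zeta-u|\le y$ for all $r\ge r_0=\lceil\max\{r_1,(320y/(\mu B))^a\}\rceil$. So $f_r$ converges uniformly on this disc to a holomorphic extension of $\ell$. The extension is bounded by $\mathrm{poly}(u)e^{\mu r_0}\le\mathrm{poly}(u)e^{(y/s)^a}$, and $y$ was arbitrary. ∎

### 4.5. Proof of Theorem 9

For the bound $1/2$, draw $\mathbf x_t=\tau\mathbf e_i$ with $i$ uniform. By Jensen's inequality, every vector with $k$ entries equal to $Bk^{-1/b}$ minimizes the risk. Take two such vectors whose supports differ by one swap. Their loss difference is symmetric, and has magnitude at least $c_0\tau B/d$ with probability $2/d$. By Khintchine's inequality, the better one in hindsight beats the optimal risk by a total of $\sqrt T/\mathrm{poly}(d)$ in expectation.

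From now on, suppose that $\ell$ is not a polynomial and that (2) holds with $1/2\le\beta<1$. Write $\delta=1-\beta$. We use Lemma 6 with $\kappa=1$ unless stated otherwise.

If $m=1$ and the $Z_j$ are uniform, an unobserved block has $\chi_j=(\sin(\xi h)/(\xi h))^2\le1-\frac14\min\{\xi^2h^2,1\}$. So if $S$ misses at least a fraction $\nu$ of the pool,

$$\chi(S)\le\exp\left(-\tfrac14\nu r\min\{\xi^2h^2,1\}\right).\tag{8}$$

**Part 1.** Every large integer $k$ equals $\lceil\alpha d\rceil$ for some $d\le k/\alpha$. Use the plain layout with $r=k$, $\lambda=Bk^{-1/b}$ and $x_i=z/(k\lambda)+Z_i/16$, where the $Z_i$ are uniform. This is a probe with $h=h_k$ for every $|z|\le7kh_k$. By (8) with $\nu=(1-\alpha)/2$ and Lemma 6, there is $\mu\in(0,1]$ such that

$$|V_k(z,\xi)|\le\mathrm{poly}(k)\exp\left(-\mu k\min\{\xi^2h_k^2,1\}\right)\qquad\text{for }|z|\le7kh_k.\tag{9}$$

Lemma 8 with $u=0$ shows that $\ell$ is entire. In particular, Lemmas 5 and 6 now apply to every layout.

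Suppose that $b>2$. Then $\sigma^2=8kh_k^2$ grows as a positive power of $k$. By (9) and Lemma 7, $\Gamma_\sigma(0,\xi)$ decays faster than every power of $k$, uniformly for $\xi$ bounded away from zero. Let $\psi(t)=\int\hat\psi(\xi)e^{\mathrm i\xi t}d\xi$, where $\hat\psi$ is smooth and compactly supported away from zero. By dominated convergence,

$$\int\ell\psi=\lim_k\int\ell(t)\psi(t)e^{-t^2/2\sigma^2}dt=\lim_k\sqrt{2\pi}\,\sigma\int\hat\psi(\xi)\Gamma_\sigma(0,\xi)\,d\xi=0.$$

Thus the Fourier transform of the tempered distribution $\ell$ is supported at the origin. This makes $\ell$ a polynomial, a contradiction.

**Part 2.** For $r\le k/2$, define the *anchored layout* by

$$m=1,\qquad|I|=k-r,\qquad N=d-k+r,\qquad\omega=Bk^{-1/b}/2,\qquad\lambda=Br^{-1/b}/2.$$

Fix $r$ and $0<h\le\lambda$. In the probe, set the anchors to zero and the pool features to $hZ_i/\lambda$, where the $Z_i$ are uniform signs. For $\xi=\pi/(2h)$, we have $\chi_j(S)=\mathbb 1_{j\in S}$ and

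$$|V(0,\xi)|=\Big|\mathbb E\Big[\ell\Big(h\sum_{j\le r}Z_j\Big)\prod_{j\le r}Z_j\Big]\Big|=h^r|\ell^{(r)}(0)|+o(h^r)\qquad(h\to0).\tag{10}$$

Apply Lemma 6 with $\epsilon=1$, $\epsilon'=(r/N)^r$ and $\kappa^2=(\epsilon')^{\beta/\delta}$. For large $d$ it gives

$$|V|\le\mathrm{poly}(d)\,(r/N)^{r(1-\beta/(2\delta))},$$

where the polynomial does not depend on $r$. If $\beta<2/3$, then for every sufficiently large fixed $r$ the right side tends to zero as $d\to\infty$. Since $V$ does not depend on $d$, it vanishes. By (10), all high derivatives of the entire function $\ell$ vanish at $0$, a contradiction.

**Part 3.** Here we use large blocks of correlated features. The learner does best to sample the same fraction of every block, which requires an irregular, and hence costly, support.

Let $m=p^2$ for a large integer $p$. In each block, draw $U\sim\mathrm{Beta}(p,p)$. Given $U$, let the features be independent signs, equal to $1$ with probability $U$. Let $Z_j$ be the block average. Suppose that $o$ features of a block are observed. The standard Beta identities

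$$\mathbb E[U(1-U)]=\frac p{2(2p+1)},\qquad\mathbb E\operatorname{Var}(U\mid\text{observed})=\frac{\mathbb E[U(1-U)]}{o+2p}$$

and the law of total variance give

$$\Lambda(o):=m\,\mathbb E\operatorname{Var}(Z_j\mid\text{observed})=\frac{2p}{2p+1}\cdot\frac{(m-o)(m+2p)}{m(o+2p)}.$$

This function is convex and decreasing on $[0,m]$. As $p\to\infty$, we have $\Lambda(\alpha m)\to(1-\alpha)/\alpha$ and $\Lambda(0)\to\infty$. Given $0<v<B^2(1-\alpha)/\alpha$, we can therefore fix $B_1<B$ and $p$ so that

$$B_1^2\Lambda(\alpha m)>v,\qquad B_1^2(1-\alpha)\Lambda(0)>2v.\tag{11}$$

Use the layout with

$$r=\left\lfloor\frac{k-\sqrt d}m\right\rfloor,\quad|I|=k-rm,\quad N=\left\lfloor\frac{d-|I|}m\right\rfloor,\quad\omega=d^{-1/3},\quad\lambda=\frac{B_1}{\sqrt{rm}}.$$

It is feasible for large $d$, since $\omega^2|I|\to0$. By choosing the value of the anchors, we can realize any offset $|z|\le d^{1/6}$. We have $h=B_1\sqrt{m/r}$, so $\sigma^2=8rh^2=8mB_1^2$ does not depend on $d$.

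Let $S$ contain $o_j$ features of block $j$, and let $Z_j'$ be a conditionally independent copy of $Z_j$ given $\mathbf x_S$. Then

$$\chi_j(S)=\mathbb E\cos\big(\xi h(Z_j-Z_j')\big)\le1-\xi^2h^2\Lambda(o_j)/m+\xi^4h^4.$$

Writing $\bar\Lambda$ for the average of the $\Lambda(o_j)$, we get $\chi(S)\le\exp(-B_1^2\bar\Lambda\xi^2+r\xi^4h^4)$. For every $|S|\le k$, Jensen's inequality gives $\bar\Lambda\ge\Lambda(k/N)$. For regular $S$, we have $\bar\Lambda=(1-r/N)\Lambda(0)$. Now $k/N\to\alpha m$ and $r/N\to\alpha$. So by (11), once $d$ is large and $r\xi^4h^4\le1$, we may take

$$\epsilon=e^{1-v\xi^2},\qquad\epsilon'=e^{1-2v\xi^2}.$$

Given any $u,\xi\in\mathbb R$, put $n=1+v\xi^2$ and $d=\lceil C(1+|u|+|\xi|)^6\rceil$ for a large constant $C$. Then the conditions above hold, as do

$$n\le r,\qquad d/C_0\ge2v\xi^2,\qquad|u|+6h\sqrt{nr}\le d^{1/6}.$$

Lemmas 6 and 7, together with $1/\beta\le2$, yield

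$$|\Gamma_\sigma(u,\xi)|\le\mathrm{poly}(u,\xi)\,e^{-c\xi^2},\qquad c=v\delta/\beta.$$

Identity (4) therefore extends to complex $t$. At $t=\mathrm iy$ it gives $|\ell(u+\mathrm iy)|\le\mathrm{poly}(u,y)e^{y^2/(4c)}$, so $s_2(\ell)^2\ge4v\delta/\beta$. Letting $v\uparrow B^2(1-\alpha)/\alpha$, we obtain $\delta/\beta\le\theta$, that is, $\beta\ge1/(1+\theta)$.

**Part 4.** Given $u$ and $r$, use the anchored layout with $d=\lceil C(r+|u|^a)\rceil$ for a large constant $C$. Let the pool features be $Z_i/8$ with $Z_i$ uniform, so that $h=h_r$. Since $\omega|I|\ge Bk^{1/a}/4\ge|u|+7rh_r$, the anchors can realize every offset with $|z-u|\le7rh_r$.

Every support misses at least a fraction $1-k/(d-k)\ge1-2\alpha$ of the pool. By (8) and Lemma 6, the hypothesis of Lemma 8 holds uniformly in $u$, with $\mu=(1-2\alpha)\delta/4$. Hence $s_b(\ell)\ge\mu^{1/b}B/320$. As $b\le2$, this gives $\delta\le C_\alpha\theta$. ∎

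## 5. Extensions

The same constructions apply when the running time is limited and when the budget is smaller.

### 5.1. Efficient learners

Algorithm 1 takes exponential time. The next theorem shows that polynomial time is out of reach except for affine losses, which Wang et al. (2019) handle.

**Theorem 10** *Let $\alpha$ be rational. Suppose that a learner runs in time $\mathrm{poly}(d,T)$ and has regret at most $\mathrm{poly}(d)T^\beta$ for some $\beta<1$. Then $\ell$ is affine or $\mathsf{NP}=\mathsf{RP}$.*

**Proof** By Theorem 9, $\ell$ is entire. Suppose that it is not affine, so that (5) holds. Deciding whether a graph on $d$ vertices has an independent set of size $k=\lceil\alpha d\rceil$ is NP-complete, by padding first with isolated vertices and then with vertices adjacent to all others.

Given such a graph, put a pin of weight $1$ and bias $\pi=1/2+d^{-C}$ on every feature, where $C$ is a large integer. We have $g_\pi'(0)\le-2\tau c_0d^{-C}$, while (5) gives $g_\pi'(B/d)>0$ for large $d$. As $g_\pi''$ is bounded near $0$, the minimizer $\lambda$ of $g_\pi$ lies in $[1/\mathrm{poly}(d),B/d]$. The reduction does not need to compute $\lambda$.

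With weight $\rho$ each, add $\pm\tau(\mathbf e_i+\mathbf e_j)$ for every edge and $\pm\tau(\mathbf e_i-\mathbf e_j)$ for every non-edge, using uniform signs. For $|S|=k$, the unnormalized risk of $\lambda\mathbf 1_S$ is a constant plus $\rho D_0(2\lambda)$ times the number of edges inside $S$. By (5), $D_0(2\lambda)\ge1/\mathrm{poly}(d)$.

Choose $\eta<\lambda$ inverse polynomial in $d$, so that moving every coordinate by at most $\eta$ changes the total of the pair terms by at most $\rho D_0(2\lambda)/4$. This choice does not depend on $\rho$. Call $\mathbf w\in\mathcal K$ *good* if its excess risk is at most $\rho D_0(2\lambda)/4$. By (5), if $\rho=d^{-C'}$ for a large integer $C'$, the pins force every good $\mathbf w$ to have $k$ coordinates within $\eta$ of $\lambda$. If $S$ is its support, then $\lambda\mathbf 1_S$ has excess risk at most $\rho D_0(2\lambda)/2$. Hence $S$ spans the fewest edges among all sets of size $k$.

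Run the learner on polynomially many samples from the normalized mixture. By Markov's inequality, it plays a good vector with probability at least $1/2$. Accept if some played support is an independent set of size $k$. ∎

### 5.2. Smaller budgets

The intermediate exponents disappear when the budget is polynomially smaller than $d$.

**Theorem 11** *Let $k=\lceil d^c\rceil$ with $0<c<1$, and let $b>1$. Then $\beta^*=1/2$ for polynomial losses and $\beta^*=1$ for all others.*

**Proof** The two bounds for polynomials are unchanged. Suppose that $\ell$ is not a polynomial and that (2) holds with $1/2\le\beta<1$. Since $d\le\mathrm{poly}(k)$, Part 1 of the proof of Theorem 9 still shows that $\ell$ is entire. Use the probe of Part 2, now with $\kappa=1$ and $\epsilon=\epsilon'=(k/N)^r$. Lemma 6 gives $|V|\le\mathrm{poly}(d)(k/N)^{r(1-\beta)}$ for large $d$. For every sufficiently large fixed $r$, this tends to zero. By (10), $\ell$ is a polynomial, a contradiction. ∎
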